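# The Memory Cost of Input Convexity in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex recurrent neural networks make model predictive control tractable by enforcing convexity at every time step. We ask how many states such a model needs when the true system has few states and its output is already convex in the input sequence. We exhibit a stable system with 18 states for which every exact convex state-space model on horizon $T$ needs at least $\lfloor T/2\rfloor-2$ states. Storing the entire input history is therefore optimal up to a constant factor. The bound holds for every depth, activation function and ordering cone, and even for cells that are arbitrary convex constraints. The obstruction survives approximation: a family of systems with $n$ states needs $2^{\Omega(\sqrt n)}$ convex states at error of order $1/n$. For cells that are convex and nondecreasing in each state coordinate, the cost is exponential already at constant error, and we determine its exact exponent.

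## I. Introduction

Predictive control of a physical system needs a model that is both accurate and easy to optimize. Chen, Shi and Zhang [1] proposed input convex recurrent neural networks (ICRNN) for this purpose. Each update of an ICRNN is convex and nondecreasing in the hidden state, so the predicted cost is convex in the whole sequence of controls.

Such a model can only fit a system whose output is convex in its inputs. It is suggested in [1] that little more is lost, since the model can retain several past states. On a fixed horizon one can indeed store every input and apply a feedforward convex network. However, the purpose of a recurrent model is to summarize the past in a state whose size does not grow with time. This raises the following question.

*If a system has few states and its output is convex in the input sequence, does it have a convex model with few states?*

In this paper we show that the answer is no, and that no change of convex cell repairs it. We study one explicit family of systems, indexed by $d\ge2$, with $n=\Theta(d^2)$ states. The table gives the number of states needed to model it.

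| Model class | Exact, horizon $T$, fixed $d$ | Small error $\epsilon$, long horizon |
|---|---|---|
| Unconstrained | at most $n$ | at most $n$ |
| Convex state-space models | $\Theta(T)$ | $\epsilon^{-d/2+O(1)}$ for fixed $d$; polynomial in $d$ for fixed $\epsilon$ |
| Monotone convex networks | $\Theta(T)$ | $(\Theta(1/\epsilon))^{(d-1)/2}$ |

The last class contains the ICRNN. The middle class contains every convex program whose consecutive stages are coupled only through a state vector.

### A. Related Work

Input convex networks were introduced in [2] and made recurrent in [1]. Later variants include multi-step building models [3] and networks with second-order cone units [4]. In control theory, the same composition rule underlies the convex-monotone systems of Rantzer and Bernhardsson [5]. Kircher and Zhang [6] call a system convex when its costs and constraints are convex in the inputs, and give stagewise sufficient conditions. Our results rule out a converse to such conditions, even after a change of realization with any fixed number of extra states.

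The closest lower bounds concern network size. Hertrich and Loho [7] use extension complexity to prove exponential bounds for piecewise linear input convex networks. Fawzi [8] proves lower bounds for polyhedral approximations of the semidefinite cone. These arguments count linear pieces or inequalities, and do not apply once arbitrary convex units are allowed. Similarly, positive [9] and quantum [10] realization theory exhibit finite-dimensional linear systems with no finite realization over a prescribed family of cones. Here computation within a time step is free and no cone is prescribed. We know of no earlier separation between ordinary and convex state dimension in this setting.

Several ingredients of the proofs have precedents. Lemma 1 is modeled on the factorization theorems of [11], [12]. Ramsey arguments have been used against cone lifts [13]. The packing step in Theorem 1 follows the treatment of antipodal sets in [14], and the spectral estimate in Theorem 2 is a form of the discrepancy method [15]. Lemma 2 adapts Gaussian partial coloring [16].

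## II. Recurrent models with convex state

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C>0$ are absolute constants whose values may change. A model maps $u=(u_1,\dots,u_T)$, with $T\ge2$, to a prediction $\hat y(u)$ of the final output.

### A. Two model classes

A **monotone convex network** with $k\ge1$ states has a fixed initial state $z_0$ and computes

$$z_t=F_t(z_{t-1},u_t)\in\mathbb R^k\quad(t<T),\qquad \hat y=F_T(z_{T-1},u_T).\tag{1}$$

Every component of $F_t$ is real-valued, jointly convex, and nondecreasing in each coordinate of $z_{t-1}$.

A **convex state-space model** with $k\ge1$ states computes

$$\hat y(u)=\inf_{z_0,\dots,z_T\in\mathbb R^k}\ \sum_{t=1}^T L_t(z_{t-1},u_t,z_t),\tag{2}$$

where each $L_t$ is convex with values in $\mathbb R\cup\{+\infty\}$. Infinite values encode constraints. Since the states are optimized, they may even carry information backward in time. In both classes the cells may depend on $t$ and $T$.

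**Proposition 1.** *An ICRNN of [1] with $h$ hidden units and $p$ inputs is a monotone convex network with $h+2p$ states. Every monotone convex network is a convex state-space model with the same number of states.*

For the first statement, take the hidden units together with $(u_t,-u_t)$ as the state. For the second, impose $z_t\ge F_t(z_{t-1},u_t)$ and use $F_T$ as the cost. The true trajectory is feasible, and by induction every feasible trajectory dominates it. The same argument applies to cells that are convex and monotone in the order of any convex cone. A memory window, as used in [1], is covered by counting its contents as states.

### B. A system with convex output

Fix $d\ge2$ and $\gamma\in(0,1]$. The input has three channels $u_t^1,u_t^2,u_t^3\in\mathbb R^{d+1}$. For $\theta\in\mathbb R^d$ write $\bar\theta=(1,\theta)$. Consider

$$S_t^i=\gamma S_{t-1}^i+u_t^i(u_t^i)^\top,\quad S_0^i=0,\qquad y_t=\max_{|\theta|\le1}\ \sum_{i=1}^3\sqrt{\bar\theta^\top S_t^i\bar\theta}.\tag{3}$$

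The output is a robust control cost: the worst-case sum of the discounted $\ell_2$ norms of three signals that depend affinely on an uncertain parameter. The system has $n=3(d+1)(d+2)/2$ states, so $n=18$ when $d=2$. For $\gamma<1$ its update is a strict contraction in the state.

**Proposition 2.** *The output $y(u)=y_T$ is a norm on input sequences, and setting some $u_t$ to zero does not increase it.*

Indeed, if $U^i$ is the matrix with rows $\gamma^{(T-t)/2}u_t^i$, then

$$y(u)=\max_{|\theta|=1}\ |U^1\bar\theta|+|U^2\bar\theta|+|U^3\bar\theta|.\tag{4}$$

The maximum can be taken over the sphere because the objective is convex in $\theta$.

## III. Memory requirements of convex models

**Definition 1.** A model is *$\epsilon$-accurate* if $|\hat y(u)-y(u)|\le\epsilon$ whenever $y(u)\le2$. Let $K_d(T,\epsilon)$ be the least number of states of an $\epsilon$-accurate convex state-space model. Define $K_d^+(T,\epsilon)$ likewise for monotone convex networks.

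The constant 2 is a normalization, since $y$ is homogeneous. Rescaling each $u_t$ preserves both classes, so these numbers do not depend on $\gamma$. In the proofs we take $\gamma=1$.

Storing the history gives

$$K_d(T,\epsilon)\le K_d^+(T,\epsilon)\le6(d+1)T.\tag{5}$$

Here one stores $(u,-u)$ and writes the norm $y$ as a maximum of linear forms with nonnegative coefficients, by the duplication device of [1].

### A. Exact representation

**Theorem 1.** [No finite convex state] *For all $d\ge2$ and $T\ge2$,*

$$K_d(T,0)\ge\lfloor T/2\rfloor-2.$$

By scaling, the same bound holds for models that are exact only in a neighborhood of the zero input.

Let $m=\lfloor T/2\rfloor$. Split each sequence as $u=(u',u'')$ after time $m$. Let $B=\{u:y(u)\le1\}$ and $B^\circ=\{v:\langle v,u\rangle\le y(u)\text{ for all }u\}$.

**Lemma 1.** *Suppose a convex state-space model with $k$ states is $\epsilon$-accurate. For every $\rho>0$ there are continuous maps $\alpha:B\to\mathbb R^{k+2}$ and $\beta:B^\circ\to\mathbb R^{k+2}$ such that, for all $u\in B$ and $v\in B^\circ$,*

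$$\langle v',u'\rangle-\rho\ \le\ \langle\alpha(u),\beta(v)\rangle\ \le\ 1+2\epsilon+\rho-\langle v'',u''\rangle.$$

*Sketch of proof for Theorem 1.* Lemma 1 places a kernel of low rank between the past and the future. If $k+2<m$, the Borsuk–Ulam theorem gives a time profile that $\beta$ cannot distinguish from its negative. The two linear bounds then become bounds involving absolute values. Van der Waerden's theorem makes this profile nearly the same for arbitrarily many values of $\theta$. Suitable quadratic test functions turn those values into too many separated points in a ball of fixed dimension. The full proof is in Appendix B.

### B. Approximate representation

**Theorem 2.** [Cost of convexity] *Let $0<\epsilon\le1$.*

1. *For $d\ge9$,*
$$K_d(T,\epsilon)+2\ \ge\ \min\Big\{c\,\epsilon^{5/4}\sqrt T,\ \Big(\frac{c}{d^2\epsilon}\Big)^{(d-8)/2}\Big\}.$$
2. *For $d\ge2$, we have $K_d(T,\epsilon)\le K_d^+(T,\epsilon)\le(C/\epsilon)^{(d-1)/2}$.*
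3. *There is $D=D(\epsilon)$ such that $K_d(T,\epsilon)\le6(d+1)^D$ for all $d$ and $T$.*

When $\epsilon$ is a small multiple of $d^{-2}$, the lower bound grows like $\sqrt T$ until it reaches $2^{d-8}=2^{\Omega(\sqrt n)}$. The model in part 2 simply tracks a grid of scenarios $\theta$. Part 1 shows that on long horizons no convex architecture improves its exponent by more than $7/2$. Part 3 shows that an exponential bound for all convex models requires the error to decrease with $d$. The proof is in Appendix C.

### C. Monotone networks vs. general convex models

For the class that contains the ICRNN, constant error already forces exponential memory.

**Theorem 3.** [Cost of monotonicity] *For $d\ge2$, $T\ge2d$ and $0<\epsilon\le1/3600$,*

$$K_d^+(T,\epsilon)\ \ge\ \min\Big\{\tfrac14\lfloor T/2\rfloor,\ (3600\,\epsilon)^{-(d-1)/2}\Big\}.$$

The exponent matches Theorem 2(2). Together with Theorem 2(3), this separates the two model classes exponentially.

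**Lemma 2.** *Let $f_1,\dots,f_k:\mathbb R^m\to\mathbb R$ be convex, with $m\ge4k\ge4$, and let $\xi$ be uniform on the unit sphere. There is $\xi_0$ with $|\xi_0|=1/20$ such that $f_i(\xi_0)\le\mathbb Ef_i(\xi)$ for all $i$.*

*Sketch of proof for Theorem 3.* With too few states, there is a direction $w$ that no state coordinate singles out. By Lemma 2, some history with energy in direction $w$ then has a state below the average state of histories orthogonal to $w$. One more input in direction $w$ exposes the error. The full proof is in Appendix D.

## IV. Summary and Discussion

Convexity of an input-output map cannot always be enforced one step at a time with bounded memory. Two separate costs arise. Coordinatewise monotonicity can cost exponentially many states, and matrix-valued states can remove that cost (Appendix A). Stagewise convexity itself can force memory proportional to the horizon, whatever the architecture.

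Theorem 1 holds however quickly the system forgets. For inputs of bounded amplitude, Theorems 2 and 3 concern long memory: if $\gamma^T\ge1/2$, every input in Definition 1 has $|u_t^i|\le3$. For fixed $\gamma<1$ and bounded amplitudes, a window of length $O(\log(1/\epsilon))$ suffices. All the bounds concern representing the cost, and do not assert that minimizing it is hard. We leave open whether Theorem 1 has an analogue for a piecewise linear system.

## Appendix

### A. Toy Example

Use only the first channel of (3), and set the first coordinate of each input to zero. Then $y$ is the largest singular value of the $T\times d$ matrix $U$ of remaining inputs. Take a scalar $\lambda>0$, held constant in time, and a symmetric matrix $Q_t$ as the state. Minimize $\lambda$ subject to

$$Q_0=0,\qquad Q_t\succeq Q_{t-1}+u_tu_t^\top/\lambda,\qquad Q_T\preceq\lambda I.$$

These constraints are convex, and they are feasible exactly when $U^\top U\preceq\lambda^2I$. This gives an exact model of the form (2) with $1+d(d+1)/2$ states. The proof of Theorem 3 uses only these inputs, so monotone convex networks need exponentially many states even for this example.

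### Appendix B. Proof of Theorem 1

**Proof of Lemma 1.** By compactness, choose finite continuous partitions of unity $(\varphi_i)$ on $B$ and $(\chi_j)$ on $B^\circ$, with points $u_{(i)}\in B$ and $v_{(j)}\in B^\circ$. Choose them so that on $\operatorname{supp}\varphi_i\times\operatorname{supp}\chi_j$, both $\langle v',u'\rangle$ and $\langle v'',u''\rangle$ are within $\rho/2$ of their values at $(u_{(i)},v_{(j)})$.

For each $u_{(i)}$ choose a trajectory in (2) of cost at most $1+\epsilon+\rho/2$. Let $z_{(i)}$ be its state at time $m$, and let $a_i$ be the cost of its first $m$ stages. Put $\alpha_i=(z_{(i)},a_i,1)\in\mathbb R^{k+2}$.

Suppose $\lambda,\mu\ge0$ and $\sum\lambda_i\alpha_i=\sum\mu_i\alpha_i$. Then $\lambda$ and $\mu$ have the same sum, which we normalize to 1 unless both vanish. Average the first halves of the trajectories with weights $\lambda$ and the second halves with weights $\mu$. The two averages have the same state at time $m$, so they join into one trajectory. By convexity its cost is at most

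$$\sum\lambda_ia_i+\sum\mu_i(1+\epsilon+\rho/2-a_i)=1+\epsilon+\rho/2.$$

Its input $u$ has $y(u)\le2$ by Proposition 2. Accuracy gives $y(u)\le M:=1+2\epsilon+\rho/2$. Hence for every $j$,

$$\sum_i\lambda_i\langle v_{(j)}',u_{(i)}'\rangle\le\sum_i\mu_i\big(M-\langle v_{(j)}'',u_{(i)}''\rangle\big).$$

By Farkas' lemma, this condition on all such $\lambda,\mu$ gives a vector $\beta_j$ with

$$\langle v_{(j)}',u_{(i)}'\rangle\le\langle\alpha_i,\beta_j\rangle\le M-\langle v_{(j)}'',u_{(i)}''\rangle\quad\text{for all }i.$$

Take $\alpha=\sum\varphi_i\alpha_i$ and $\beta=\sum\chi_j\beta_j$. ∎

**Test inputs.** Assume $m\ge d$. Let $X$ be the first $m$ rows of $U^1$, let $Y$ be rows $m+1,\dots,2m$ of $U^2$, and let $Z$ be rows $m+1,\dots,m+d$ of $U^3$. We specify an input by $(X,Y,Z)$ and set all other entries to zero.

For unit vectors $\theta,\zeta\in\mathbb R^d$ and $\eta\in\mathbb R^m$, the functional $u\mapsto\eta^\top X\bar\theta+\eta^\top Y\bar\theta+\zeta^\top Z\bar\theta$ lies in $B^\circ$. Write $\beta(\theta,\zeta,\eta)$ for its image under $\beta$. For $u\in B$, Lemma 1 reads

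$$\eta^\top X\bar\theta-\rho\le\langle\alpha(u),\beta(\theta,\zeta,\eta)\rangle\le1+2\epsilon+\rho-\eta^\top Y\bar\theta-\zeta^\top Z\bar\theta.\tag{6}$$

We use two classical theorems.

- *Borsuk–Ulam:* a continuous map $S^{m-1}\to\mathbb R^j$ with $j<m$ takes equal values at some antipodal pair.
- *Van der Waerden:* given $N$ and a number of colors, there is $J$ such that every coloring of $\{1,\dots,J\}$ contains a monochromatic arithmetic progression of length $N$.

**Proof of Theorem 1.** Setting extra input coordinates to zero reduces the claim to $d=2$. Suppose an exact model has $r:=k+2<m$.

*Step 1: constants.* Put $N=6^{r+3}+1$ and $\tau=1/(8N^2)$. Partition $S^{m-1}$ into finitely many cells such that any two points of a cell have inner product at least $1-\tau$. Take $J$ from van der Waerden's theorem, with the cells as colors.

*Step 2: inputs.* Parameterize a dense subset of the circle by

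$$\theta(w)=\frac{(2w,\,1-w^2)}{1+w^2},\qquad w\in\mathbb R.$$

For every polynomial $P$ of degree at most 2 there is a vector $[P]\in\mathbb R^3$ with $\langle[P],\bar\theta(w)\rangle=P(w)/(1+w^2)$. For distinct $a,b\in\{1,\dots,J\}$ define

$$P(w)=1-\frac{2(w-b)^2}{(a-b)^2},\qquad Q(w)=1-\frac{2(w-a)^2}{(a-b)^2},\qquad R=2-P-Q.$$

Each of $P$, $Q$ and $P+Q$ is at most 1 on $\mathbb R$. Thus their positive parts satisfy $P_++Q_+\le1$, which is equivalent to $|P|+|Q|\le R$.

Choose $\kappa>0$ such that $\kappa R(w)\le1+w^2$ for all real $w$ and all pairs $a,b$. For a unit vector $\xi\in\mathbb R^m$, define $u_{ab}$ by

$$X=\kappa\,\xi[P]^\top,\qquad Y=\kappa\,\xi[Q]^\top,\qquad Z=e_1[1+w^2-\kappa R]^\top.$$

At $\theta(w)$ the objective in (4) equals $1+\kappa(|P|+|Q|-R)/(1+w^2)\le1$. Hence $u_{ab}\in B$ for every choice of $\xi$.

*Step 3: removing the signs.* Apply Lemma 1 with $\rho=\kappa/(4(1+J^2))$. For each $w\in\{1,\dots,J\}$, Borsuk–Ulam gives a unit vector $\eta_w$ with

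$$\beta(\theta(w),e_1,\eta_w)=\beta(\theta(w),e_1,-\eta_w)=:\beta_w.$$

There is an arithmetic progression $E$ of length $N$ on which all $\eta_w$ lie in one cell. Choose $\xi$ in that cell. For distinct $a,b\in E$ and $w\in E$, put

$$g_{ab}(w)=\frac{1+w^2}{2\kappa}\langle\alpha(u_{ab}),\beta_w\rangle+\frac{P(w)}2.$$

Applying (6) with both $\eta_w$ and $-\eta_w$ gives

$$\frac{(1-\tau)|P|+P}{2}-\frac18\ \le\ g_{ab}\ \le\ \frac{2-Q-(1-\tau)|Q|}{2}+\frac18.$$

Since $E$ is a progression, $|P|,|Q|\le2N^2$ on $E$. Therefore $P_+-\frac14\le g_{ab}\le\frac54-Q_+$ on $E$. In particular,

$$\max_E|g_{ab}|\le\tfrac54,\qquad g_{ab}(b)-g_{ab}(a)\ge\tfrac12.\tag{7}$$

*Step 4: packing.* All $g_{ab}$ belong to one space $V$ of functions on $E$, spanned by $1,w,w^2$ and the coordinates of $(1+w^2)\beta_w$. Thus $\dim V\le r+3$.

Give $V$ the maximum norm. The $N$ evaluation functionals lie in the unit ball of $V^*$, and by (7) their pairwise distances are at least $2/5$. The open balls of radius $1/5$ around them are disjoint and lie in the ball of radius $6/5$. Comparing volumes gives $N\le6^{r+3}$, a contradiction. ∎

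### Appendix C. Proof of Theorem 2

**Part 1.** Take an $\epsilon$-accurate model with $k$ states. Put $r=k+2$ and $\delta=100\sqrt\epsilon$. We may assume $d\delta^2\le1/100$, since otherwise the second term of the minimum is below 1 for small $c$. We may then assume $m>r$ and $m\ge d$, since otherwise the first term is at most $r$. Apply Lemma 1 with $\rho=\epsilon$.

*Step 1: two kernels.* Let $c_0=(1+0.095\,\delta^2)^{-1}$ and $b=0.095\,c_0$, so that $c_0+b\delta^2=1$. For unit vectors $w\in\mathbb R^d$ and $\eta\in\mathbb R^m$, write $x=\langle w,\theta\rangle$ and define $u_{w,\eta}$ by

$$X\bar\theta=b(\delta x-\delta^2/2)\eta,\qquad Y\bar\theta=b(\delta x+\delta^2/2)\eta,\qquad Z\bar\theta=c_0(\theta-xw/10).$$

For $|\theta|=1$ we have

$$|X\bar\theta|+|Y\bar\theta|=b\max\{2\delta|x|,\delta^2\}\le b(x^2+\delta^2),$$
$$|Z\bar\theta|=c_0\sqrt{1-0.19x^2}\le c_0-bx^2.$$

So $u_{w,\eta}\in B$. Also $\theta^\top Z\bar\theta=c_0-\frac{20}{19}bx^2$. Define two kernels of rank at most $r$ on $S^{d-1}\times S^{d-1}$ by

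$$H^\pm(w,\theta)=\langle\alpha(u_{w,\eta}),\beta(\theta,\theta,\pm\eta)\rangle/b.$$

Since $3\epsilon/b\le\delta^2/250$, inequality (6) gives

$$\pm\Big(\delta x-\frac{\delta^2}2\Big)-\frac{\delta^2}{250}\le H^\pm\le\delta^2+\frac{20}{19}x^2\mp\Big(\delta x+\frac{\delta^2}2\Big)+\frac{\delta^2}{250}.\tag{8}$$

In particular $|H^\pm|\le3(x^2+\delta^2)\le6$. We choose $\eta$ in Step 4. The estimates before that step hold for every $\eta$.

*Step 2: averaging.* Let $w,\theta$ be independent and uniform on the sphere. Then $x$ has density $h(t)=h(0)(1-t^2)^{(d-3)/2}$ on $[-1,1]$, where $h(0)\ge1/2$. Let $G^\pm$ be the density of the signed measure $A\mapsto\mathbb E[H^\pm1_{x\in A}]/h(0)$.

Regard kernels as operators on $L^2$ of the sphere. If $H$ has rank at most $r$, its trace norm is at most $\sqrt r\|H\|_2$. Hence for every square-integrable kernel $\Psi$,

$$|\mathbb E[H\Psi]|\le\sqrt r\,\|H\|_2\,\|\Psi\|_{\rm op}.\tag{9}$$

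By the Funk–Hecke formula, for $\omega>0$ the kernel $e^{-i\omega x}$ acts on spherical harmonics of degree $\ell$ with eigenvalue

$$(-i)^\ell\,\Gamma(d/2)(2/\omega)^{d/2-1}J_{\ell+d/2-1}(\omega).$$

The Bessel functions satisfy $|J_\nu|\le1$ for $\nu\ge0$, and $\Gamma(d/2)\le(d/2)^{d/2-1}$. Thus (9) yields

$$|\widehat{G^\pm}(\omega)|\le12\sqrt r\,(d/|\omega|)^{d/2-1}.\tag{10}$$

These Fourier transforms are also bounded, so they are integrable and $G^\pm$ is continuous. Consequently $G^\pm(t)$ satisfies the bounds (8) at $x=t$, multiplied by $h(t)/h(0)$. This factor is at most 1, and is at least $0.995$ for $|t|\le\delta$. Define

$$\Delta=G^+(3\delta/4)-3G^+(0)+3G^-(-3\delta/4)-G^-(-3\delta/2).$$

Using lower bounds for the first and third terms and upper bounds for the others,

$$\Delta\ge\big(0.995(0.246+3\cdot1.246)-3\cdot0.504-2.373\big)\delta^2\ge\delta^2/20.\tag{11}$$

*Step 3: smoothing.* Fix a real even Schwartz function $\psi$ with $|\hat\psi|\le1$ and $\hat\psi=1$ on $[-1,1]$. Let $\Omega=a/\delta$, where $a\in(0,1]$ is chosen below. Put $\psi_\Omega(t)=\Omega\psi(\Omega t)$ and $G_0^\pm=G^\pm*\psi_\Omega$. Integrating (10) over $|\omega|\ge\Omega$ gives

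$$\|G^\pm-G_0^\pm\|_\infty\le C\sqrt r\,(d/\Omega)^{d/2-2}.\tag{12}$$

Since $|G^+(t)|\le3(t^2+\delta^2)$ on $\mathbb R$, for $|t|\le2\delta$ we have

$$|(G_0^+)'''(t)|\le3\Omega^4\int|\psi'''(\Omega s)|\big((t-s)^2+\delta^2\big)\,ds\le C\Omega.$$

The third difference of $G_0^+$ at the four points in $\Delta$ is therefore at most $C\delta^3\Omega=Ca\delta^2$. Fix the absolute constant $a$ so that this is at most $\delta^2/100$.

*Step 4: choosing $\eta$.* Replace $G^\pm$ by $G_0^\pm$ in $\Delta$. The result is the third difference of $G_0^+$ plus $\mathbb E[(H^--H^+)\Psi]$, where

$$\Psi(w,\theta)=\frac{3\psi_\Omega(-3\delta/4-x)-\psi_\Omega(-3\delta/2-x)}{h(0)}.$$

This kernel does not depend on $\eta$, and $\|\Psi\|_2^2\le C\Omega\le C/\delta$.

Let $N=\lfloor(m-1)/r\rfloor\ge m/(2r)$. Let $f_1,\dots,f_N$ be the leading singular functions of $\Psi$ in the variable $\theta$. Apply Borsuk–Ulam to

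$$\eta\mapsto\big(\mathbb E_\theta[f_j(\theta)\beta(\theta,\theta,\eta)]\big)_{j\le N}\in\mathbb R^{Nr}.$$

For the resulting $\eta$, the kernel $H^--H^+$ is orthogonal in $\theta$ to every $f_j$. We may therefore delete the first $N$ terms of the singular value decomposition of $\Psi$. The remainder has operator norm at most $\|\Psi\|_2/\sqrt N$. Since $H^--H^+$ has rank at most $r$, (9) gives

$$|\mathbb E[(H^--H^+)\Psi]|\le C\sqrt{r/(N\delta)}\le Cr/\sqrt{m\delta}.\tag{13}$$

*Step 5: conclusion.* Combining (11)–(13) with the bound on the third difference,

$$\frac{\delta^2}{25}\le C\sqrt r\,(d\delta/a)^{d/2-2}+\frac{Cr}{\sqrt{m\delta}}.$$

Thus either $r\ge c\,\delta^{5/2}\sqrt m$ or $r\ge c\,(a/d)^4\,(a/(d\delta))^{d-8}$. For $d\ge9$, the factor $c(a/d)^4$ is at least $c_1^{d-8}$ for an absolute $c_1>0$. Substituting $\delta=100\sqrt\epsilon$ proves part 1.

**Part 2.** The standard volume estimate gives a $\sqrt\epsilon$-net $\Theta\subset S^{d-1}$ with at most $(C/\epsilon)^{(d-1)/2}$ points. For each $\theta\in\Theta$ and each channel, keep one state, starting from zero, with update

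$$z\leftarrow\sqrt{z_+^2+\langle u_t^i,\bar\theta\rangle^2}.$$

This update is convex and nondecreasing in $z$. Output the maximum over $\Theta$ of the sum of the three final values.

Every unit vector has inner product at least $1-\epsilon/2$ with some point of $\Theta$. So $\operatorname{conv}\Theta$ contains the ball of radius $1-\epsilon/2$. The objective in (4) is a seminorm in $\bar\theta$. Its value at $(0,\theta)=\frac12((1,\theta)-(1,-\theta))$ is at most $y$ for unit $\theta$. Shrinking a maximizing $\theta$ by the factor $1-\epsilon/2$ thus loses at most $\epsilon y/2$. Hence $(1-\epsilon/2)y\le\hat y\le y$.

**Part 3.** For each channel, let the state consist of two polynomials $R,Q_t$ in $\theta$ of degree at most $D$, with $R$ constant in time. This uses at most $6(d+1)^D$ coefficients. For all unit $\theta$, impose the convex constraints

$$R(\theta)>0,\qquad Q_0=0,\qquad Q_t(\theta)\ge Q_{t-1}(\theta)+\langle u_t^i,\bar\theta\rangle^2/R(\theta).$$

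Use the terminal cost $\max_{|\theta|=1}\sum_i(R^i+Q_T^i)/2$. The arithmetic-geometric mean inequality gives $\hat y\ge y$.

By the Weierstrass theorem there are univariate polynomials $f,g$, depending only on $\epsilon$, such that on $[0,4]$,

$$\sqrt q+\epsilon/6\le f(q)\le\sqrt q+\epsilon/3,\qquad 1/f(q)\le g(q)\le1/f(q)+\epsilon/12.$$

If $y(u)\le2$, then $q(\theta)=|U^i\bar\theta|^2\in[0,4]$. The choice $R=f(q)$ and $Q_t=g(q)\sum_{s\le t}\langle u_s^i,\bar\theta\rangle^2$ is feasible for $D=2\max\{\deg f,\deg g\}+2$. It satisfies $(R+Q_T)/2\le\sqrt q+\epsilon/3$, so $\hat y\le y+\epsilon$. ∎

### Appendix D. Proof of Theorem 3

We use the Gaussian correlation inequality [17]: for a centered Gaussian measure, the measure of an intersection of closed symmetric convex sets is at least the product of their measures.

**Proof of Lemma 2.** Subtract constants so that $f_i(0)=0$. Then $f_i(v)+f_i(-v)\ge0$ and $e_i:=\mathbb Ef_i(\xi)\ge0$. The set

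$$A_i=\{v:f_i(v)+f_i(-v)\le4e_i\}$$

is closed, symmetric and convex. By Markov's inequality it contains $\xi$ with probability at least $1/2$.

Let $g\sim N(0,I/(2m))$. Its norm is independent of its direction and is at most 1 with probability at least $1/2$. So $\mathbb P(g\in A_i)\ge1/4$, and $A=\bigcap_iA_i$ has probability at least $4^{-k}$.

Choose a subgradient of each $f_i$ at zero, and a subspace $V$ of dimension $\nu=m-k\ge3k$ orthogonal to all of them. Then $f_i\ge0$ on $V$. Let $g_V$ be the projection of $g$ onto $V$. The function $v\mapsto\mathbb P(g_V+v\in A)$ on $V^\perp$ is even, and it is log-concave by Prékopa's theorem on marginals. It is therefore largest at zero, which gives $\mathbb P(g_V\in A)\ge4^{-k}$.

On the other hand, the Chernoff bound gives

$$\mathbb P(|g_V|\le1/5)\le\mathbb P(\chi_\nu^2\le\nu/8)\le(e^{7/8}/8)^{\nu/2}\le0.3^{3k/2}<4^{-k}.$$

So $A\cap V$ contains a point of norm greater than $1/5$, and hence a point $v$ of norm exactly $1/5$. Since $f_i(-v)\ge0$, we have $f_i(v)\le4e_i$. Convexity gives $f_i(v/4)\le e_i$. Take $\xi_0=v/4$. ∎

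**Proof of Theorem 3.** Put $\sigma=60\sqrt\epsilon\le1$. Suppose an $\epsilon$-accurate network has $k\le m/4$ and $k\sigma^{d-1}<1$. Restrict the inputs as in Appendix A. Let $\phi(X)\in\mathbb R^k$ be the state after the history $X\in\mathbb R^{m\times d}$. Each $\phi_i$ is convex, and so is

$$b_i(v)=\mathbb E\,\phi_i(\xi v^\top),\qquad v\in\mathbb R^d,$$

where $\xi$ is uniform on $S^{m-1}$.

*Step 1: a direction that no state singles out.* Let $b_i$ attain its maximum over the ball of radius $\sigma$ at $\sigma a_i$, with $|a_i|=1$. Any subgradient there is an outward normal to the ball, hence a nonnegative multiple of $a_i$. Thus

$$b_i(v)\ge b_i(\sigma a_i)\quad\text{whenever }\langle v,a_i\rangle\ge\sigma.\tag{14}$$

For uniform $w\in S^{d-1}$, the length of the projection of $a_i$ onto $w^\perp$ has density proportional to $t^{d-2}/\sqrt{1-t^2}$ on $[0,1]$. Substituting $t=\sigma s$ shows that this length is below $\sigma$ with probability at most $\sigma^{d-1}$. By the union bound, there is $w$ for which all $k$ projections have length at least $\sigma$. Normalize them to unit vectors $w_i\perp w$. Then (14) gives $b_i(\sigma w)\le b_i(w_i)$ for all $i$.

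*Step 2: comparing states.* Let $\Pi=I-ww^\top$, and let $W$ be a uniformly random $m\times d$ matrix with orthonormal columns. Put $\bar z=\mathbb E\,\phi(W\Pi)$.

The matrix $W'=W(2w_iw_i^\top-I)$ has the same law as $W$, and $(W\Pi+W'\Pi)/2=Ww_iw_i^\top$. Convexity therefore gives $\bar z_i\ge b_i(w_i)\ge b_i(\sigma w)$. Apply Lemma 2 to $f_i(\xi)=\phi_i(\sigma\xi w^\top)$. We obtain $\xi_0$ with $|\xi_0|=1/20$ and

$$\phi(\sigma\xi_0w^\top)\le\bar z\quad\text{coordinatewise}.$$

*Step 3: exposing the error.* Continue each history with the input $w$ at time $m+1$, followed by zeros. The prediction is then a convex nondecreasing function $F$ of the state at time $m$.

For the history $W\Pi$, the full Gram matrix is $\Pi+ww^\top=I$, so the true output is 1. Hence

$$F\big(\phi(\sigma\xi_0w^\top)\big)\le F(\bar z)\le\mathbb EF\big(\phi(W\Pi)\big)\le1+\epsilon.$$

For the history $\sigma\xi_0w^\top$, the true output is $\sqrt{1+\sigma^2/400}=\sqrt{1+9\epsilon}$. This lies in $(1+2\epsilon,2]$, which contradicts $\epsilon$-accuracy. ∎
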